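\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[section]{algorithm}
\usepackage{algorithmic}
\usepackage[a4paper,margin=1.2in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{keyremark}[theorem]{Key Remark}
\newtheorem{definition}[theorem]{Definition}
\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\E{\mathbb{E}}
\def\Sq{\mathcal{S}}
\def\bigO{\mathcal{O}}
\def\softO{\widetilde{\mathcal{O}}}
\def\eps{\varepsilon}
\def\iu{\mathbf{i}}
\def\e{\mathrm{e}}
\def\lmax{\lambda_{\mathrm{max}}}
\def\plog{L^{\bigO(1)}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rk}{rk}
\renewcommand{\Re}{\mathrm{Re}\,}

\title{Computing the entire field of values\\ in nearly matrix multiplication time}
\author{Claude}
\date{Autonomous unpublished manuscript}

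\begin{document}
\maketitle

\begin{abstract}
Cutting-plane methods need on the order of $\eps^{-1/2}$ Hermitian eigenvalue computations to resolve a curved field of values to accuracy $\eps$. Level-set methods avoid this cost, but only for scalar quantities such as the numerical radius. We show that it can be avoided for the whole set. For every $n\times n$ matrix, our algorithm approximates the support function of the field of values at all angles simultaneously, using an expected $n^\omega\log^{\bigO(1)}(n/\eps)$ bit operations, where $\omega>2$ is any achievable exponent for matrix multiplication. Up to logarithmic factors, this is the best known cost of computing one supporting line. The output is always correct, and nothing is assumed about eigenvalue gaps or curvature. The main ingredient is a polynomial partitioning theorem for the eigenvectors of a Hermitian pencil.
\end{abstract}

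\noindent
\textbf{Notation:} $\|\cdot\|$ is the Euclidean or spectral norm, and $\iu=\sqrt{-1}$. For Hermitian $G$, $\lmax(G)$ is its largest eigenvalue and $\rk_\eta G$ is the number of its eigenvalues exceeding $\eta$. For a polynomial $Q$, $\|Q\|_1$ is the sum of the moduli of its coefficients. The symbol $\softO$ hides powers of $\log(n/\eps)$.

\section{Introduction}
Let $A\in\C^{n\times n}$. The recurrence $x_{k+1}=Ax_k$, like a Krylov method, produces vectors of the form $p(A)x_0$ with $p$ a polynomial. When $A$ is not normal, its eigenvalues do not control the size of these vectors, but its \emph{field of values}
\[
W(A):=\{x^*Ax : x\in\C^n,\ \|x\|=1\}
\]
does, since $\|p(A)\|\le(1+\sqrt2)\max_{z\in W(A)}|p(z)|$ \cite{CP17}. For $p(z)=z^k$, only the \emph{numerical radius} $r(A):=\max\{|z|:z\in W(A)\}$ matters. For other polynomials one needs the whole set, or equivalently, its support function
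\begin{equation}\label{eq:h}
h(\theta):=\lmax(H(\theta)),\qquad H(\theta):=\tfrac12\big(\e^{\iu\theta}A+\e^{-\iu\theta}A^*\big).
\end{equation}

This description of $W(A)$ goes back to Kippenhahn \cite{Kip51}. In 1978, Johnson turned it into the standard algorithm, which solves one Hermitian eigenvalue problem per supporting line \cite{Joh78}. Later methods use Lanczos iterations with continuation \cite{BH96}, adaptive Chebyshev interpolation \cite{DHT14}, or path following \cite{LM18}. These can be very effective, but they still work with a matrix of order $n$ at every angle they visit, and many angles are needed when eigenvalues of $H(\theta)$ nearly cross. Projection methods \cite{SK16,MMG24,CU24} reduce the order, but a single small subspace need not capture $W(A)$ to high accuracy. Symbolic methods (see \cite{Rit26} for recent work) compute the algebraic curve behind the boundary. However, even the polynomial $\det(\lambda I-H(\theta))$ typically takes at least order $n^3$ bits to write down exactly.

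The situation is much better for the numerical radius. Mitchell \cite{Mit23} compared the cutting-plane method of Uhlig \cite{Uhl09} with the level-set method of Mengi and Overton \cite{MO05}. He showed that when $W(A)$ is a disk centered at the origin, about $\pi/\sqrt{2\eps}$ supporting lines are needed for relative accuracy $\eps$, and he designed a hybrid that switches to level sets in such cases. For the whole field of values, this bad case is the usual one, because every curved part of the boundary must be resolved. Moreover, a level-set test offers no escape, since it only intersects the graph of $h$ with one horizontal line.

We therefore ask whether $W(A)$ itself can be computed efficiently in all cases. Fix $\omega\in(2,3]$ such that $m\times m$ matrices with $b$-bit entries can be multiplied in $m^\omega(b+\log m)^{\bigO(1)}$ bit operations. This holds for $\omega=3$ and for every $\omega$ above the exponent of matrix multiplication. Our main result, Theorem~\ref{thm:main}, is that for $\|A\|\le1$, an explicit piecewise approximation of $h$ with uniform error $\eps$ can be computed in an expected
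\[
n^\omega\log^{\bigO(1)}(n/\eps)
\]
bit operations. This matches the bound known for a single dense eigenvalue problem \cite{BGKS23}. In comparison, supporting lines cost $\softO(n^\omega\eps^{-1/2})$, while piecewise interpolation, even with suitable break points given for free, has the worst-case bound $\softO(n^{\omega+2})$; see Lemma~\ref{lem:pieces}. The powers of the logarithm in our bound are large, so this is a complexity result and we make no claim about practical speed.

The method is divide and conquer. We replace a Hermitian pencil of order $m$ by roughly $s^2$ compressions of order $m/s$, which is a gain because $\omega>2$. For a diagonal pencil, the eigenvalue curves are lines, and such a decomposition is a cutting of a line arrangement \cite{CF90}. We obtain it for all Hermitian pencils by adapting the polynomial partitioning of Guth and Katz \cite{GK15,Gut15}, in the randomized form of Agarwal, Matou\v{s}ek, and Sharir \cite{AMS13}. The number of lines meeting a cell is replaced by the numerical dimension of the span of the eigenvectors belonging to it.

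Section~\ref{sec:prelim} collects background material, and Section~\ref{sec:gram} gives three subroutines. In Section~\ref{sec:cuts}, we bound the total dimension of the cells cut out by polynomials. Section~\ref{sec:split} uses this bound to split a pencil, and Section~\ref{sec:main} proves the main theorem. Open questions are discussed in Section~\ref{sec:conclusion}.

\section{Preliminaries}\label{sec:prelim}
The following facts are standard consequences of the convexity of $W(A)$ and the identity $h(\theta)=\max_{z\in W(A)}\Re(\e^{\iu\theta}z)$; see \cite[Chapter~1]{HJ91} for these two properties.

\begin{remark}\label{rem:facts}
Let $h=h_A$ be given by \eqref{eq:h}. Then
\begin{enumerate}[label=(A\arabic*),font=\normalfont]
\item $W(A)=\{z:\Re(\e^{\iu\theta}z)\le h(\theta)\text{ for all }\theta\}$,
\item $r(A)=\max h$, and the distance from $0$ to $W(A)$ is $\max\{0,-\min h\}$,
\item the diameter and width of $W(A)$ are the maximum and minimum of $h(\theta)+h(\theta+\pi)$,
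\item the largest distance from a point of $W(A)$ to $W(B)$ is $\max\{0,\max(h_A-h_B)\}$.
\end{enumerate}
\end{remark}

For $j=0,1,2,3$ and $|\phi|\le\pi/4$, we have
\begin{equation}\label{eq:charts}
H\big(\tfrac{j\pi}2+\phi\big)=\cos\phi\,\Big(H\big(\tfrac{j\pi}2\big)+\tan\phi\;H\big(\tfrac{(j+1)\pi}2\big)\Big).
\end{equation}
It thus suffices to approximate $g_P(t):=\lmax(P(t))$ on $[-1,1]$ for a Hermitian pencil $P(t)=P_0+tP_1$. All of our pencils will have order $m\le n$ and satisfy $\|P_0\|+\|P_1\|\le1$. Hence $g_P$ is $1$-Lipschitz, and the eigenvalue curves lie in the square $\Sq:=[-1,1]^2$ of the $(t,\lambda)$-plane.

Given $n$ and $\eps\in(0,\tfrac12]$, we fix the parameters
\begin{equation}\label{eq:params}
\begin{gathered}
L:=L_0+2\lceil\log_2(n/\eps)\rceil,\qquad \zeta:=2^{-L},\qquad \eta:=\zeta^7,\qquad \delta:=\zeta^{42},\\
s:=\lceil L^{14/(\omega-2)}\rceil,\qquad D:=sL^7.
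\end{gathered}
\end{equation}
Note that $n\le1/\zeta$, $D^2\le s^\omega$, and $D^4\le s^6$. Implied constants depend only on $\omega$. The integer $L_0=L_0(\omega)$ is taken large enough that $L$ dominates these constants and $1/\zeta$ dominates every fixed power of $L$ that occurs.

To \emph{compute} a real quantity means to approximate it to any prescribed number $\plog$ of bits. If a positive definite matrix has its spectrum in $[1/\kappa,\kappa]$ with $\log\kappa=\plog$, then its inverse and inverse square root can be computed in $\softO(m^\omega)$ bit operations. Indeed, Newton--Schulz iterations \cite{Hig08} need $\plog$ steps, and each step amplifies errors by at most $\kappa^{\bigO(1)}$, so $\plog$ bits of working precision suffice.

\begin{definition}
Let $\lambda_1(t)\ge\dots\ge\lambda_m(t)$ be the eigenvalues of $P(t)$, with orthonormal eigenvectors $x_j(t)$, and let $d\nu=dt/(\pi\sqrt{1-t^2})$. For a bounded Borel function $w$ on $\Sq$, put
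\[
w(t,P(t)):=\sum_{j=1}^m w(t,\lambda_j(t))\,x_j(t)x_j(t)^*,\qquad G(w):=\int_{-1}^1w(t,P(t))\,d\nu(t).
\]
We call $G(w)$ the \emph{Gramian} of $w$ and $M(w):=\tr G(w)$ its \emph{mass}. For $\Omega\subseteq\Sq$, we write $G(\Omega):=G(1_\Omega)$.
\end{definition}

The map $w\mapsto G(w)$ is linear and monotone, and $G(1)=I$. Also, $M(w)=\int w\,d\sigma$, where $\sigma$ is the measure obtained by lifting $\nu$ to each of the $m$ eigenvalue curves.

In place of step functions, we use rational cutoffs of Newman's type \cite{New64}:
\[
F_{J,q}(x):=\frac{a(x)}{a(x)+a(-x)},\qquad a(x):=\prod_{j=0}^J(x+2^{-j})^{2q}.
\]
On $\R$, the denominator is at least $a(0)$, and $F=F_{J,q}$ satisfies
\begin{enumerate}[label=(B\arabic*)]
\item $0\le F\le1$ and $F(x)+F(-x)=1$,
\item $F(x)\ge\tfrac12$ for $x\ge0$,
\item $F(-x)\le9^{-q}$ for $2^{-J}\le x\le1$.
\end{enumerate}
The last two properties hold because each ratio $|x-2^{-j}|/(x+2^{-j})$ is at most $1$ for $x\ge0$, and in the range of (B3), one of them is at most $\tfrac13$.

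Finally, we need one result from complex analysis. It is \cite[Proposition~3.1]{Dem92} for the plurisubharmonic function $\tfrac12\log|Q|$; the lower bound comes from the Ohsawa--Takegoshi extension theorem \cite{OT87}.

\begin{theorem}[Demailly]\label{thm:dem}
Let $Q\ne0$ be a polynomial on $\C^2$, and let $\{f_l\}$ be an orthonormal basis of the space of holomorphic functions on the ball $\|z\|<6$ with squared norm $\int|f|^2/|Q|<\infty$. There are absolute constants $c,C>0$ such that, for $\rho>0$ and $\|z\|+\rho<6$,
\[
c\,|Q(z)|\le\sum_l|f_l(z)|^2\le C\rho^{-4}\max_{\|z'-z\|\le\rho}|Q(z')|.
\]
\end{theorem}

\section{Computing with Gramians}\label{sec:gram}
A \emph{weight} is a product of $\plog$ factors $F_{J,q}(Q(t,\lambda))$, where each $Q$ has rational coefficients, $\|Q\|_1\le1$, and $J$, $q$, $\deg Q$, and the bit lengths of the coefficients are $\plog$. Weights have very sharp transitions, so direct quadrature would be far too expensive. Instead, we use cyclic reduction \cite{BGN70}.

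\begin{lemma}\label{lem:integrate}
The Gramian of a weight $w$ can be computed in $\softO(m^\omega)$ bit operations.
\end{lemma}
\begin{proof}
Write $w=u/v$, where $v$ is the product of the denominators, and let $E=\plog$ exceed the degrees of $u$ and $v$. The matrix polynomials $U(t)=u(t,P(t))$ and $R(t)=v(t,P(t))$ have degree less than $E$ and can be formed with $\plog$ matrix products. On $[-1,1]$, the spectrum of $R(t)$ lies in $[1/\kappa,\kappa]$ with $\log\kappa=\plog$. As
\[
G(w)=\frac1{2\pi}\int_0^{2\pi}U(\cos\phi)R(\cos\phi)^{-1}\,d\phi,
\]
we only need the Fourier coefficients of $R(\cos\phi)^{-1}$ with indices of modulus less than $E$.

Let $\mathbf R$ be the block circulant with $E2^k$ block rows and symbol $R(\cos\phi)$. Its spectrum also lies in $[1/\kappa,\kappa]$. The leading $E\times E$ array of blocks of $\mathbf R^{-1}$ consists of the trapezoidal approximations, with $E2^k$ nodes, to the desired coefficients. The integrands have Lipschitz constants $2^{\plog}$, so $k=\plog$ gives the required accuracy.

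Grouping $E$ consecutive block rows yields $\mathbf R=I\otimes X+S\otimes Z+S^*\otimes Z^*$, where $S$ is the cyclic shift of order $2^k$ and $X,Z$ have order $Em$. Eliminating every second group leaves a Schur complement of the same form and half the order, with
\[
X'=X-ZX^{-1}Z^*-Z^*X^{-1}Z,\qquad Z'=-ZX^{-1}Z.
\]
After $k$ steps, the Schur complement is $X+Z+Z^*$, and its inverse is the desired array. Every Schur complement has its spectrum in $[1/\kappa,\kappa]$, so all matrices and inverses that occur have norm $\kappa^{\bigO(1)}$. Errors thus grow by at most $\kappa^{\bigO(k)}$, and $\plog$ bits suffice.
\end{proof}

Next, we extract a dominant subspace. The determinant argument is familiar from online row sampling \cite{CMP16}.

\begin{lemma}\label{lem:subspace}
Given $0\preceq G\preceq I$ of order $m$, one can compute in $\softO(m^\omega)$ bit operations a matrix $V$ with $\bigO(L(1+\rk_{3\eta}G))$ orthonormal columns such that $\tr((I-VV^*)G)\le4m^2\eta$.
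\end{lemma}
\begin{proof}
Let $\beta=m\eta$ and $K=G+\beta I$, and start with the index set $T=\emptyset$. For $i=1,\dots,m$, approximate the pivot $K_{ii}-K_{iT}K_{TT}^{-1}K_{Ti}$ to within $\beta$, and add $i$ to $T$ if the result is at least $3\beta$. Accepted pivots are at least $2\beta$, so by interlacing,
\[
2^{|T|}\le\det(K_{TT}/\beta)\le\det(I+G/\beta)\le\e^3(1+1/\beta)^{\rk_{3\eta}G}.
\]
This bounds $|T|$. Let $X$ consist of the columns of $K$ indexed by $T$, and set $V=X(X^*X)^{-1/2}$, noting that $X^*X\succeq\beta^2I$. Pivots decrease as $T$ grows, so the positive semidefinite matrix $K-XK_{TT}^{-1}X^*$ has diagonal entries at most $4\beta$. Since $(I-VV^*)X=0$, we get $\tr((I-VV^*)G)\le\tr((I-VV^*)K)\le4m\beta$.

To achieve the stated cost, process the first half of the indices recursively, form the Schur complement of the second half with respect to the accepted indices, and recurse on it. The input to any call arises from $K$ by $\bigO(\log m)$ such operations, and all inverted matrices have spectra in $[\beta,2]$. Hence $\plog$ bits suffice.
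\end{proof}

\begin{lemma}\label{lem:sample}
Let $w$ be a weight with $M(w)\ge\eta$, and let $b=\plog$. In $\softO(m^\omega)$ bit operations, one can draw a dyadic point $\hat p\in\Sq$ that can be coupled to a point $p$ with law $w\,d\sigma/M(w)$ so that $\|p-\hat p\|_\infty\le2^{-b}$ with probability at least $0.999$.
\end{lemma}
\begin{proof}
Let $F=F_{b+2,b+10}$. Starting from the box $\Sq$ and the weight $w$, halve each coordinate range $b+1$ times, as follows. Let $\ell(t,\lambda)$ be half the difference between the coordinate and the midpoint of its current range. Multiply the current weight by $F(\ell)$ or $F(-\ell)$, with probabilities proportional to the resulting masses, and keep the upper or lower half of the range accordingly. Return the center of the last box.

With exact masses, this is equivalent to first drawing $p$ and then choosing each upper half with probability $F(\ell(p))$. By (B3), except with probability $(2b+2)9^{-b-10}$, a wrong half is chosen only when $p$ is within $2^{-b-1}$ of the dividing line. Then $p$ is within $2^{-b-1}$ of the last box in each coordinate, and that box has half-width $2^{-b-1}$. The decision tree has $\bigO(4^b)$ nodes, so an error $\xi$ in the masses changes the law of $\hat p$ by $\bigO(4^b\xi/\eta)$ in total variation. Lemma~\ref{lem:integrate} makes this negligible.
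\end{proof}

\section{Analysis of polynomial cuts}\label{sec:cuts}
We now study how the eigenvectors of $P$ are distributed among the regions into which real polynomials cut $\Sq$. The first subsection treats points away from the cuts, and the second treats points near them. For $Q\ne0$, define
\[
Z_\delta(Q):=\{p\in\Sq:Q(z)=0\text{ for some }z\in\C^2\text{ with }\|z-p\|\le\delta\}.
\]
Suppose that $\deg Q\le d$, $d\ge1$, and $p\in\Sq\setminus Z_\delta(Q)$. Factoring $Q$ on the complex line through $p$ and $z$ gives
\begin{equation}\label{eq:growth}
|Q(z)|\le(1+\|z-p\|/\delta)^d\,|Q(p)|\qquad\text{for all }z\in\C^2.
\end{equation}
By Cauchy's estimate on the unit torus, each of the at most $(d+1)^2$ coefficients of $Q$ is then bounded by $(1+3/\delta)^d|Q(p)|$. Therefore,
\begin{equation}\label{eq:lower}
|Q(p)|\ge\delta^{2d}\|Q\|_1.
\end{equation}

\subsection{The total dimension of the cells}

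\begin{keyremark}
If $P$ is diagonal, its eigenvalue curves are $m$ lines, and $\operatorname{rank}G(\Omega)$ is at most the number of lines meeting $\Omega$. A line meets at most $\Delta+1$ of the sign cells of polynomials whose degrees sum to $\Delta$. So, although there may be order $\Delta^2$ cells, their ranks sum to at most $m(\Delta+1)$. For a general pencil, the eigenvectors rotate with $t$, and every cell may have full rank. What remains true is that $u(t,P(t))x$ is a vector polynomial of degree at most $\deg u$, for every bivariate polynomial $u$ and every $x\in\C^m$. This will give nearly the same bound for numerical ranks.
\end{keyremark}

To use this observation, we must approximate the sign of $Q$ by a rational function of degree close to $d$. Applying a cutoff directly to $Q$ is not enough, since by \eqref{eq:lower}, it would require $J$ of order $dL$ and hence degree more than $d^2$. The next lemma removes the exponential variation of $|Q|$.

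\begin{lemma}\label{lem:normal}
Let $Q\ne0$ be a real polynomial of degree at most $d$, where $1\le d\le D$. There is a real polynomial $B$ of degree $\bigO(dL)$ such that $B>0$ and $\delta^5\le|Q|/B\le1$ on $\Sq\setminus Z_\delta(Q)$.
\end{lemma}
\begin{proof}
With $\{f_l\}$ as in Theorem~\ref{thm:dem}, let $\Phi(z)=\sum_lf_l(z)\overline{f_l(\bar z)}$. This function is holomorphic on the ball and equals $\sum_l|f_l|^2$ at real points. Let $p\in\Sq\setminus Z_\delta(Q)$. Taking $\rho=\delta/d$ and using \eqref{eq:growth} gives
\[
c|Q(p)|\le\Phi(p)\le\e\,C(d/\delta)^4|Q(p)|.
\]
Taking $\rho=1$ and using the Cauchy--Schwarz inequality and \eqref{eq:growth} gives
\[
|\Phi(z)|\le C(1+8/\delta)^d|Q(p)|\qquad\text{for }\|z\|\le4.
\]
Let $\Phi_E$ be the Taylor polynomial of $\Phi$ at $0$ of degree $E$, which is real. Since $\|p\|<2$, Cauchy's estimates on the complex line through $0$ and $p$ yield
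\[
|\Phi(p)-\Phi_E(p)|\le2^{-E}C(1+8/\delta)^d|Q(p)|.
\]
This is at most $\tfrac c2|Q(p)|$ for some $E=\bigO(dL)$ independent of $p$. As $d=\plog$, the polynomial $B=2\Phi_E/c$ has the required properties.
\end{proof}

\begin{theorem}\label{thm:sum}
Let $Q_1,\dots,Q_j$ be nonzero real polynomials with $\deg Q_l\le d_l$, where $d_l\ge1$ and $\Delta:=\sum_ld_l\le D$. For $\tau\in\{\pm1\}^j$, let
\[
\Omega_\tau:=\{p\in\Sq\setminus Z_\delta(Q_1\cdots Q_j):\tau_lQ_l(p)>0\text{ for all }l\}.
\]
Then, for every set $\mathcal T$ of at most $D^2$ sign patterns,
\[
\sum_{\tau\in\mathcal T}\rk_\eta G(\Omega_\tau)=\bigO(m\Delta L^3).
\]
\end{theorem}
\begin{proof}
Let $B_l$ be given by Lemma~\ref{lem:normal} for $Q_l$, let $F=F_{210L,\,4L}$, and let $\Omega=\bigcup_{\tau\in\mathcal T}\Omega_\tau$. Since $\delta^5=2^{-210L}$, (B1) and (B3) show that on $\Omega$,
\[
\psi_\tau:=\prod_{l=1}^jF(\tau_lQ_l/B_l)\qquad\text{satisfies}\qquad|\psi_\tau-1_{\Omega_\tau}|\le j\,9^{-4L}\le\zeta^{11}.
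\]
The function $F$ has degree $\bigO(L^2)$ and an even denominator. Clearing the powers of the $B_l$ therefore gives $\psi_\tau=u_\tau/v$, where $v$ is positive on $\Omega$ and \emph{independent of $\tau$}, and each $u_\tau$ is a polynomial of degree at most $E=\bigO(\Delta L^3)$.

Define linear maps $T,\widetilde T:(\C^m)^{\mathcal T}\to L^2(\nu;\C^m)$ by
\[
(Ty)(t)=\sum_\tau1_{\Omega_\tau}(t,P(t))\,y_\tau,\qquad
(\widetilde Ty)(t)=\frac{1_\Omega}{v}(t,P(t))\sum_\tau u_\tau(t,P(t))\,y_\tau.
\]
The sets $\Omega_\tau$ are disjoint, so for each $t$, the corresponding spectral projectors are mutually orthogonal. Hence $T^*T=\bigoplus_\tau G(\Omega_\tau)$. The last sum in the display is a $\C^m$-valued polynomial in $t$ of degree at most $E$, so $\operatorname{rank}\widetilde T\le m(E+1)$. Finally, $\|T-\widetilde T\|^2\le D^2\zeta^{22}\le\eta$. It follows that $T^*T$ has at most $m(E+1)$ eigenvalues exceeding $\eta$.
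\end{proof}

\subsection{Eigenvectors near the cuts}
Theorem~\ref{thm:sum} ignores the set $Z_\delta$, which may contain an entire eigenvalue curve. This happens, for example, when $W(A)$ is a disk, since the top curve is then a conic. We show that after a tiny random perturbation, no curve of low degree carries many eigenvectors.

Let $Y$ be a random Hermitian matrix whose $m^2$ real coordinates, in the standard basis that is orthonormal for the Frobenius inner product, are independent and uniform on $[-\zeta/m,\zeta/m]$. Thus $\|Y\|\le\zeta$. In this subsection, $\|P_0\|+\|P_1\|\le1-\zeta$, and Gramians refer to the pencil $P(t)+Y$. We write $|\Omega|$ for the measure of $\Omega$ under $d\nu(t)\,d\lambda$. The first lemma is in the spirit of Minami's estimate for random Schr\"odinger operators \cite{Min96}.

\begin{lemma}\label{lem:minami}
For every Borel set $\Omega\subseteq\Sq$ and every $k\ge1$, the probability that $\rk_\eta G(\Omega)\ge k$ is at most $(\zeta^{-12}|\Omega|)^k$.
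\end{lemma}
\begin{proof}
Let $e_k$ be the $k$th elementary symmetric function of the eigenvalues of $G(\Omega)$. The event implies that $e_k>\eta^k$. Let $\Omega_t=\{\lambda:(t,\lambda)\in\Omega\}$. By the Cauchy--Binet formula,
\begin{equation}\label{eq:cb}
e_k=\frac1{k!}\int\sum_{j_1,\dots,j_k}\det\Gamma\;\prod_{i=1}^k1_{\Omega_{t_i}}(\lambda_{j_i}(t_i))\;d\nu(t_1)\cdots d\nu(t_k),
\end{equation}
where $\Gamma$ is the Gram matrix of the unit vectors $y_i=x_{j_i}(t_i)$.

Fix $t_1,\dots,t_k$, and restrict to the open set of full measure on which every $P(t_i)+Y$ has simple eigenvalues. There, the gradient of $\lambda_{j_i}(t_i)$ with respect to $Y$ is $y_iy_i^*$. The Gram matrix of these gradients is the Hadamard product $\Gamma\circ\overline\Gamma$. For a set $I$ of $k$ coordinates of $Y$, let $J_I$ be the corresponding Jacobian minor of $Y\mapsto(\lambda_{j_i}(t_i))_{i=1}^k$. Using $\det\Gamma\le1$, Oppenheim's inequality, and Cauchy--Binet again,
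\[
\det\Gamma\le(\det\Gamma)^{1/2}\le\det(\Gamma\circ\overline\Gamma)^{1/2}=\Big(\sum_IJ_I^2\Big)^{1/2}\le\sum_I|J_I|.
\]

Now fix $I$ and the coordinates outside $I$. Given $\gamma\in\R^k$, each regular preimage of $\gamma$ is a nondegenerate solution of the $k$ equations $\det(\gamma_iI_m-P(t_i)-Y)=0$, and it determines $j_1,\dots,j_k$. These equations have degree at most $m$, so B\'ezout's theorem allows at most $m^k$ such solutions in total. The coordinates in $I$ have density at most $(m/2\zeta)^k$, and there are at most $m^{2k}$ sets $I$. By the area formula, the integrand of \eqref{eq:cb} thus has expectation at most
\[
m^{2k}\,m^k\,(m/2\zeta)^k\prod_{i=1}^k\operatorname{length}(\Omega_{t_i}).
\]
Hence $\E e_k\le(m^4|\Omega|/\zeta)^k\le(\zeta^{-5}|\Omega|)^k$, and Markov's inequality completes the proof.
\end{proof}

\begin{theorem}\label{thm:generic}
With probability at least $\tfrac34$, every nonzero real polynomial $Q$ of degree at most $D$ satisfies $\rk_\eta G(Z_\delta(Q))<D^4$.
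\end{theorem}
\begin{proof}
We first show that $|Z_{2\delta}(Q)|\le\zeta^{13}$. Let $\rho=20D\delta$, and take $2D+1$ equally spaced unit vectors $v\in\R^2$. Suppose that for each $v$, the polynomial $\xi\mapsto Q(p+\xi v)$ has no complex zero with $|\xi|\le\rho$. Write $Q(p+z)/Q(p)=1+\sum_{j\ge1}q_j(z)$ with $q_j$ homogeneous of degree $j$. Then $|q_j(v)|\le(D/\rho)^j$ for each $v$. By discrete Fourier inversion, the coefficients in
\[
q_j(z)=\sum_{l=0}^jc_l(z_1+\iu z_2)^l(z_1-\iu z_2)^{j-l}
\]
obey the same bound. For complex $z$ with $\|z\|\le2\delta$, it follows that
\[
|q_j(z)|\le(j+1)(\sqrt2D\|z\|/\rho)^j\le0.3^j.
\]
These bounds sum to less than one, so $p\notin Z_{2\delta}(Q)$. For each $v$, the points violating our supposition meet almost every line parallel to $v$ in a set of length at most $2D\rho$. Thus $Z_{2\delta}(Q)$ has area $\bigO(D^3\delta)$. The density of $\nu$ is integrable to the power $3/2$, so H\"older's inequality gives $|Z_{2\delta}(Q)|=\bigO(D\delta^{1/3})\le\zeta^{13}$.

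Next, choose a $\delta^{3D}$-net of the set $\{Q:\deg Q\le D,\ \|Q\|_1=1\}$ with $\delta^{-\bigO(D^3)}$ elements. Let $Q'$ be a net element within $\delta^{3D}$ of $Q$. If $p\in\Sq\setminus Z_{2\delta}(Q')$ and $\|z-p\|\le\delta$, then factoring along a line and using \eqref{eq:lower} gives
\[
|Q'(z)|\ge2^{-D}|Q'(p)|\ge2^{-D}\delta^{2D}>2^D\delta^{3D}\ge|Q(z)-Q'(z)|.
\]
So $Q(z)\ne0$, which proves that $Z_\delta(Q)\subseteq Z_{2\delta}(Q')$. By Lemma~\ref{lem:minami} with $k=D^4$ and a union bound over the net, the failure probability is at most $\zeta^{D^4-\bigO(D^3)}\le\tfrac14$.
\end{proof}

\section{A splitting algorithm}\label{sec:split}
Our strategy is to cut all cells of large dimension simultaneously, using one polynomial per round, and to set aside a cell once its dimension is small. The masses of the remaining cells decay geometrically, which limits the number of rounds. Theorem~\ref{thm:sum} limits the number of cells in each round. In this section, $F:=F_{84DL,\,3L}$, so that
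\begin{equation}\label{eq:F}
F(-x)\le\eta\qquad\text{for }\delta^{2D}\le x\le1.
\end{equation}

\subsection{Choosing a cut}
Let $w_1,\dots,w_N$ be weights of mass at least $\eta$, and suppose that $d:=\lceil\sqrt{2N}\rceil\le D$. Following \cite{AMS13}, we pass a curve through one random point from each weight. Let $\varphi(p)\in\R^{N+1}$ list the values at $p$ of $N+1$ distinct monomials of degree at most $d$, and let $b=\plog$ be sufficiently large in terms of $F$ and $D$. Independently for each $i$, draw $\hat p_i$ from $w_i$ by Lemma~\ref{lem:sample}. Form $v_i$ by adding to each entry of $\varphi(\hat p_i)$ an independent uniform element of $4^{-b}\{1,\dots,2^b\}$. By exact linear algebra, find a rational vector $c$ with $\|c\|_1=1$ that is orthogonal to $v_1,\dots,v_N$. We call $Q=c^T\varphi$ a \emph{random cut}.

\begin{lemma}\label{lem:cut}
For each $i$, a random cut satisfies
\[
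\E\big[M(w_iF(Q))^2+M(w_iF(-Q))^2\big]\le\tfrac78M(w_i)^2.
\]
\end{lemma}
\begin{proof}
Let $v'$ and $v''$ be independent copies of $v_i$, coupled as in Lemma~\ref{lem:sample} to independent points $p'$ and $p''$ with law $w_i\,d\sigma/M(w_i)$. By the Schwartz--Zippel lemma, with probability at least $0.999$, any $N+1$ of $v_1,\dots,v_N,v',v''$ are linearly independent. These vectors then satisfy one linear relation, unique up to scale, with no zero coefficient. At least two of the coefficients of $v_i,v',v''$ have the same sign. By exchangeability, those of $v'$ and $v''$ do with probability at least $0.333$. In that case, multiplying the relation by $c^T$ shows that $c^Tv'$ and $c^Tv''$ have opposite signs.

Let $S=2F-1$, which takes values in $[-1,1]$ and satisfies $xS(x)\ge0$ by (B1) and (B2). With $\alpha=M(w_iF(Q))/M(w_i)$, we have
\[
2\alpha(1-\alpha)=\tfrac12\,\E\big[1-S(Q(p'))S(Q(p''))\mid Q\big].
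\]
Except with probability $0.002$, the values $Q(p')$ and $Q(p'')$ are within $(D+1)2^{-b}$ of $c^Tv'$ and $c^Tv''$. On $[-2,2]$, $S$ has Lipschitz constant $2^{\plog}$, independent of $b$. For large enough $b$, it follows that $S(Q(p'))S(Q(p''))\le0.02$ with probability at least $0.33$. Therefore $\E[2\alpha(1-\alpha)]\ge\tfrac18$, which is the claim.
\end{proof}

\subsection{Convergence analysis}
The complete procedure is given in Algorithm~\ref{alg:split}.

\begin{algorithm}[ht]
\caption{Splitting a Hermitian pencil}\label{alg:split}
\begin{algorithmic}[1]
\REQUIRE $P$ of order $m\ge s^8$ with $\|P_0\|+\|P_1\|\le1-2\zeta$.
\ENSURE At most $D^2$ pencils, each of order at most $m/s$.
\STATE add a fresh random matrix $Y$ to $P_0$; $\mathcal A\gets\{1\}$; $\mathcal R\gets\emptyset$; $\Delta\gets0$
\WHILE{$\mathcal A$ is not empty}
\STATE $\Delta\gets\Delta+\lceil\sqrt{2|\mathcal A|}\rceil$; if $\Delta>D$, restart from line 1 with the original pencil
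\STATE $Q\gets$ a random cut for the weights in $\mathcal A$
\STATE replace each $w\in\mathcal A$ by the two weights $wF(Q)$ and $wF(-Q)$
\STATE for each $w\in\mathcal A$, compute $V_w$ from $G(w)$ by Lemma~\ref{lem:subspace}
\STATE move every $w$ whose $V_w$ has at most $m/s$ columns from $\mathcal A$ to $\mathcal R$
\ENDWHILE
\STATE return the nonempty pencils $V_w^*P(t)V_w$ for $w\in\mathcal R$
\end{algorithmic}
{\footnotesize\textsc{Note:} \emph{$\mathcal A$ and $\mathcal R$ are lists. The bits of $Y$ are generated on demand, and only $\plog$ per entry are used. Each returned pencil is rounded to a Hermitian pencil with $\bigO(L)$-bit entries, with the errors in its two coefficients having norms that sum to at most $\zeta$.}\par}
\end{algorithm}

\begin{theorem}\label{thm:split}
Algorithm~\ref{alg:split} takes an expected $\softO(m^\omega)$ bit operations. It always returns at most $D^2$ pencils $P^{(i)}$ of order at most $m/s$, and
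\[
\big|\max_ig_{P^{(i)}}(t)-g_P(t)\big|\le5\zeta\qquad\text{for all }t\in[-1,1].
\]
For each $P^{(i)}$, the sum of the norms of the coefficients exceeds that for $P$ by at most $2\zeta$.
\end{theorem}
\begin{proof}
The statements about orders and norms are immediate. Let $N_j$ and $\Delta_j$ be the values of $|\mathcal A|$ and $\Delta$ after round $j$, and let $d_j=\lceil\sqrt{2N_{j-1}}\rceil$. Each split adds one weight, so at termination,
\[
|\mathcal R|=1+\sum_jN_{j-1}\le1+\tfrac12\sum_jd_j^2\le D^2.
\]

\emph{Accuracy.} We work with the perturbed pencil. By (B1), the weights in $\mathcal R$ sum to one. Thus its top eigenvector satisfies
\[
\int\min_{w\in\mathcal R}\|(I-V_wV_w^*)x_1(t)\|^2\,d\nu(t)\le\sum_{w\in\mathcal R}\tr\big((I-V_wV_w^*)G(w)\big)\le4D^2m^2\eta\le\zeta^4.
\]
Every subinterval of length $\zeta$ has $\nu$-measure at least $\zeta/\pi$. Hence every $t$ is within $\zeta$ of some $t'$ for which $x_1(t')$ is within $\zeta$ of the range of some $V_w$. The normalized projection of $x_1(t')$ onto that range has Rayleigh quotient at least $\lambda_1(t')-2\zeta^2$. By Lipschitz continuity, the largest eigenvalue of that compression at $t$ is at least $\lambda_1(t)-3\zeta$. No compression has an eigenvalue above $\lambda_1(t)$. The perturbation and the rounding each add an error of at most $\zeta$.

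\emph{Cost.} By Section~\ref{sec:gram}, each attempt costs $\softO(m^\omega)$. So it suffices to show that an attempt succeeds with probability at least $\tfrac12$. By Lemma~\ref{lem:subspace}, there is a constant $C$ such that each $w$ remaining in $\mathcal A$ after a round satisfies
\begin{equation}\label{eq:heavy}
1+\rk_{3\eta}G(w)\ge\frac m{CsL}\ge2s^6\ge2D^4.
\end{equation}
In particular, $M(w)>\eta$, so the next random cut is well defined.

Let $\Psi_j=\sum_{w\in\mathcal A}M(w)^2$ after round $j$, and set $\Psi_j=0$ if the attempt has already ended. Lemma~\ref{lem:cut} gives $\E\Psi_j\le(7/8)^jm^2$. Thus there is a $j_\star=\bigO(L)$ such that $\Psi_{j_\star}\le\eta^2$ with probability at least $\tfrac34$. In that case, the attempt ends within $j_\star$ rounds, by success or by a restart.

It remains to show that on the event of Theorem~\ref{thm:generic}, no restart occurs in the first $j_\star$ rounds. Suppose that $j\ge1$ rounds have been completed, with cuts $Q_1,\dots,Q_j$, and let $Z=Z_\delta(Q_1\cdots Q_j)$. The weights in $\mathcal A$ have the form $w_\tau=\prod_lF(\tau_lQ_l)$ for distinct sign patterns $\tau$, and $N_j\le2N_{j-1}\le D^2$. By \eqref{eq:lower} and \eqref{eq:F}, we have $w_\tau\le1_{\Omega_\tau}+1_Z+\eta$ on $\Sq$. Weyl's inequalities and Theorem~\ref{thm:generic} now give
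\[
\rk_{3\eta}G(w_\tau)\le\rk_\eta G(\Omega_\tau)+\rk_\eta G(Z)\le\rk_\eta G(\Omega_\tau)+D^4-1.
\]
Together with \eqref{eq:heavy}, this shows that $\rk_\eta G(\Omega_\tau)\ge m/(2CsL)$. Summing over $\tau$ and applying Theorem~\ref{thm:sum}, we obtain
\[
N_j=\bigO(sL^4\Delta_j),\qquad\text{and so}\qquad
\sqrt{\Delta_{j+1}}-\sqrt{\Delta_j}\le\frac{d_{j+1}}{2\sqrt{\Delta_j}}=\bigO(\sqrt s\,L^2).
\]
Since $\Delta_1=2$, induction yields $\Delta_j=\bigO(sL^4j^2)$. For $j\le j_\star$, this is $\bigO(sL^6)$ and hence less than $D$. Both events hold with probability at least $\tfrac12$, and then the attempt succeeds.
\end{proof}

\section{A recursive algorithm for the field of values}\label{sec:main}
Applying Algorithm~\ref{alg:split} recursively approximates $g_P$ by a maximum over many small pencils. To keep the representation short while combining them, we need a bound on the number of pieces that $g_P$ requires. \emph{Dyadic intervals} are those obtained by repeatedly bisecting $[-1,1]$.

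\begin{lemma}\label{lem:pieces}
On all but $\bigO(m^2L)$ dyadic intervals, $g_P$ is within $\zeta$ of a polynomial of degree at most $L$.
\end{lemma}
\begin{proof}
The square-free part of $\det(\lambda I-P(t))$ is monic in $\lambda$, and its discriminant with respect to $\lambda$ is a nonzero polynomial in $t$ of degree $\bigO(m^2)$. Consider a dyadic interval of half-length $\ell$. If $\ell\le\zeta$, a constant suffices. Otherwise, suppose that the concentric disk of radius $4\ell$ contains no zero of the discriminant. On this disk, the distinct eigenvalues of $P(t)$ are analytic, never meet, and have modulus at most $4$. One of them equals $g_P$ on the interval, and its Taylor polynomial of degree $L$ has error at most $4^{1-L}\le\zeta$ there. Each zero of the discriminant lies in $\bigO(1)$ of these disks for each of the $L$ possible lengths.
\end{proof}

\begin{theorem}\label{thm:pencil}
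Let $P$ be a Hermitian pencil of order $n$ with $\bigO(L)$-bit entries and $\|P_0\|+\|P_1\|\le\tfrac34$. In an expected $\softO(n^\omega)$ bit operations, one can construct a piecewise polynomial, with $\bigO(n^2L)$ pieces of degree at most $L$, that is within $nL\zeta$ of $g_P$ on $[-1,1]$.
\end{theorem}
\begin{proof}
Apply Algorithm~\ref{alg:split} recursively to each pencil of order at least $s^8$. The depth is at most $\log_2n$, so its norm condition always holds. Working up from the leaves, we construct for each pencil of order $m$, with largest eigenvalue $g$, an approximation to $g$ with error at most $mL\zeta$ and $\bigO(m^2L)$ dyadic pieces.

At a leaf, let $f=g$ and $\beta=\zeta$. At any other node, let $f$ be the maximum of the approximations for its children, and let $\beta=2mL\zeta/s$. In both cases, $\beta\ge\zeta$ and $|f-g|\le\beta$, by Theorem~\ref{thm:split} and induction. Starting with $[-1,1]$, process each dyadic interval $I$ as follows. Interpolate $f$ at $L+1$ dyadic nodes close to the Chebyshev points of $I$, so that the Lebesgue constant is $\bigO(\log L)$. Let $q$ be this interpolant, computed to within $\zeta$ and stored with $\bigO(L)$-bit coefficients in the local variable of $I$. Accept $q$ if $|q-f|\le L\beta/2$ throughout $I$, and otherwise bisect $I$.

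An accepted polynomial is within $L\beta\le mL\zeta$ of $g$. If $I$ is not one of the exceptions in Lemma~\ref{lem:pieces}, then $f$ is within $2\beta$ of a polynomial of degree at most $L$. In that case, $|q-f|=\bigO(\beta\log L)$ and $q$ is accepted. Hence $\bigO(m^2L)$ intervals, of $\bigO(L)$ different lengths, are processed.

The acceptance test can be decided exactly. At a leaf, it is a first-order sentence in the two real variables $t$ and $\lambda$, involving $\det(\lambda I-P(t))$ and data of size $\plog$. Such a sentence is decidable in $\plog$ bit operations \cite{BPR06}. At any other node, the common refinement of the children's partitions has $\softO(m^2)$ intervals. On each of them, $f$ is a maximum of at most $D^2$ polynomials, so the test is a sentence of size $\plog$ in one variable. All tests at the node thus cost $\softO(m^2)$.

Consequently, a node of order $m$ has expected cost $\softO(m^\omega)$. At depth $j$, there are at most $D^{2j}\le s^{\omega j}$ nodes, each of order at most $n/s^j$. Every depth therefore costs $\softO(n^\omega)$.
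\end{proof}

\begin{theorem}\label{thm:main}
Let $A\in\C^{n\times n}$ with $\|A\|\le1$, and let $\eps\in(0,\tfrac12]$. A randomized algorithm that reads $\bigO(\log(n/\eps))$ bits of each entry and uses an expected
\[
n^\omega\log^{\bigO(1)}(n/\eps)
\]
bit operations returns a function $\tilde h$ that always satisfies
\[
|\tilde h(\theta)-h(\theta)|\le\eps\qquad\text{for every }\theta.
\]
The function $\tilde h$ has $\bigO(n^2\log(n/\eps))$ pieces. Each has the form $\tilde h(\tfrac{j\pi}2+\phi)=q(\tan\phi)\cos\phi$, where $q$ is a polynomial of degree $\bigO(\log(n/\eps))$.
\end{theorem}
\begin{proof}
Form the four pencils in \eqref{eq:charts} for $A/4$, round them with error at most $\zeta$, and apply Theorem~\ref{thm:pencil}. After rescaling, the error is at most $4(nL+1)\zeta$, which is at most $\eps$ by \eqref{eq:params}.
\end{proof}

The normalization is harmless. Dividing any nonzero $A$ by its Frobenius norm gives $n^{-1/2}\le\|A\|\le1$, so an error of $\eps\|A\|$ is attainable at the same cost.

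\begin{corollary}\label{cor:apps}
Let $A,B\in\C^{n\times n}$ have norms at most one. Each of the following can be computed to within $\eps$ in an expected $\softO(n^\omega)$ bit operations:
\begin{enumerate}[label=(\roman*),font=\normalfont]
\item the numerical radius $r(A)$ and the distance from $0$ to $W(A)$,
\item the diameter and the width of $W(A)$,
\item the largest distance from a point of $W(A)$ to $W(B)$, which is zero exactly when $W(A)\subseteq W(B)$, and hence the Hausdorff distance between the two sets.
\end{enumerate}
Furthermore, supporting lines at any $N$ given angles can be computed to within $\eps$ in an expected $\softO(n^\omega+N)$ bit operations in total.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:main} with tolerance $\eps/4$. By Remark~\ref{rem:facts}, items (i)--(iii) reduce to finding the extrema of $\softO(n^2)$ functions $q(t)/\sqrt{1+t^2}$ on intervals, where each $q$ has degree and bit length $\plog$. Root isolation does this in $\plog$ bit operations per function. Each supporting line needs one binary search and one evaluation of $\tilde h$.
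\end{proof}

Items (ii) and (iii) compare two eigenvalue functions with each other, instead of comparing one with a constant. The natural analogue of the level-set test for them involves Kronecker products of order $n^2$.

\section{Conclusion}\label{sec:conclusion}
The $\eps^{-1/2}$ cost of supporting-line methods is not inherent in the field of values. Up to logarithmic factors, the whole set can be computed within the best known bound for one of its supporting lines, whatever its shape. The reason is that, after a tiny perturbation, the eigenvectors of a Hermitian pencil of order $m$ are captured by about $s^2$ subspaces of dimension $m/s$, just as for a diagonal pencil. We have not implemented the algorithm, and a practical version would need much simpler cuts. It also remains open whether the randomness can be removed, and whether all $n$ eigenvalue curves can be obtained at the same cost. Our splitting covers all eigenvectors, but the compressions introduce spurious interior eigenvalues, which would have to be identified.

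\begin{thebibliography}{BGKS23}\small
\bibitem[AMS13]{AMS13} P.~K. Agarwal, J.~Matou\v{s}ek, and M.~Sharir. On range searching with semialgebraic sets. II. \emph{SIAM J. Comput.}, 42, 2013.
\bibitem[BGKS23]{BGKS23} J.~Banks, J.~Garza-Vargas, A.~Kulkarni, and N.~Srivastava. Pseudospectral shattering, the sign function, and diagonalization in nearly matrix multiplication time. \emph{Found. Comput. Math.}, 23, 2023.
\bibitem[BGN70]{BGN70} B.~L. Buzbee, G.~H. Golub, and C.~W. Nielson. On direct methods for solving Poisson's equations. \emph{SIAM J. Numer. Anal.}, 7, 1970.
\bibitem[BH96]{BH96} T.~Braconnier and N.~J. Higham. Computing the field of values and pseudospectra using the Lanczos method with continuation. \emph{BIT}, 36, 1996.
\bibitem[BPR06]{BPR06} S.~Basu, R.~Pollack, and M.-F. Roy. \emph{Algorithms in Real Algebraic Geometry}. Springer, second edition, 2006.
\bibitem[CF90]{CF90} B.~Chazelle and J.~Friedman. A deterministic view of random sampling and its use in geometry. \emph{Combinatorica}, 10, 1990.
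\bibitem[CMP16]{CMP16} M.~B. Cohen, C.~Musco, and J.~Pachocki. Online row sampling. In \emph{APPROX/RANDOM}, 2016.
\bibitem[CP17]{CP17} M.~Crouzeix and C.~Palencia. The numerical range is a $(1+\sqrt2)$-spectral set. \emph{SIAM J. Matrix Anal. Appl.}, 38, 2017.
\bibitem[CU24]{CU24} C.~Chen and J.~Urschel. Estimating the numerical range with a Krylov subspace. arXiv:2411.19165.
\bibitem[Dem92]{Dem92} J.-P. Demailly. Regularization of closed positive currents and intersection theory. \emph{J. Algebraic Geom.}, 1, 1992.
\bibitem[DHT14]{DHT14} T.~A. Driscoll, N.~Hale, and L.~N. Trefethen. \emph{Chebfun Guide}. Pafnuty Publications, 2014.
\bibitem[GK15]{GK15} L.~Guth and N.~H. Katz. On the Erd\H{o}s distinct distances problem in the plane. \emph{Ann. of Math.}, 181, 2015.
\bibitem[Gut15]{Gut15} L.~Guth. Polynomial partitioning for a set of varieties. \emph{Math. Proc. Cambridge Philos. Soc.}, 159, 2015.
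\bibitem[Hig08]{Hig08} N.~J. Higham. \emph{Functions of Matrices: Theory and Computation}. SIAM, 2008.
\bibitem[HJ91]{HJ91} R.~A. Horn and C.~R. Johnson. \emph{Topics in Matrix Analysis}. Cambridge University Press, 1991.
\bibitem[Joh78]{Joh78} C.~R. Johnson. Numerical determination of the field of values of a general complex matrix. \emph{SIAM J. Numer. Anal.}, 15:595--602, 1978.
\bibitem[Kip51]{Kip51} R.~Kippenhahn. \"Uber den Wertevorrat einer Matrix. \emph{Math. Nachr.}, 6:193--228, 1951.
\bibitem[LM18]{LM18} S.~Loisel and P.~Maxwell. Path-following method to determine the field of values of a matrix with high accuracy. \emph{SIAM J. Matrix Anal. Appl.}, 39, 2018.
\bibitem[Min96]{Min96} N.~Minami. Local fluctuation of the spectrum of a multidimensional Anderson tight binding model. \emph{Comm. Math. Phys.}, 177, 1996.
\bibitem[Mit23]{Mit23} T.~Mitchell. Convergence rate analysis and improved iterations for numerical radius computation. \emph{SIAM J. Sci. Comput.}, 45:A753--A780, 2023. arXiv:2002.00080.
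\bibitem[MMG24]{MMG24} M.~Manucci, E.~Mengi, and N.~Guglielmi. Uniform approximation of eigenproblems of a large-scale parameter-dependent Hermitian matrix. arXiv:2409.05791.
\bibitem[MO05]{MO05} E.~Mengi and M.~L. Overton. Algorithms for the computation of the pseudospectral radius and the numerical radius of a matrix. \emph{IMA J. Numer. Anal.}, 25:648--669, 2005.
\bibitem[New64]{New64} D.~J. Newman. Rational approximation to $|x|$. \emph{Michigan Math. J.}, 11, 1964.
\bibitem[OT87]{OT87} T.~Ohsawa and K.~Takegoshi. On the extension of $L^2$ holomorphic functions. \emph{Math. Z.}, 195, 1987.
\bibitem[Rit26]{Rit26} C.~Rito. Fast computation of the Kippenhahn hypersurface of a joint numerical range. arXiv:2611.14543.
\bibitem[SK16]{SK16} P.~Sirkovi\'c and D.~Kressner. Subspace acceleration for large-scale parameter-dependent Hermitian eigenproblems. \emph{SIAM J. Matrix Anal. Appl.}, 37, 2016.
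\bibitem[Uhl09]{Uhl09} F.~Uhlig. Geometric computation of the numerical radius of a matrix. \emph{Numer. Algorithms}, 52:335--353, 2009.
\end{thebibliography}
\end{document}
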